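\documentclass[11pt,a4paper]{article}

\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{mathpazo}
\usepackage[a4paper,margin=2.8cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{corollary}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[thm]{Definition}
\newtheorem{assumption}[thm]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[thm]{Remark}

\newcounter{example}[section]
\renewcommand{\theexample}{\thesection.\arabic{example}}
\newenvironment{example}[1]
  {\par\medskip\refstepcounter{example}%
   \noindent\textbf{Example \theexample\ (#1).}\enspace\ignorespaces}
  {\hfill $\circ$\par\medskip}
\newcommand{\proofstep}[1]{\par\smallskip\noindent\textit{#1}\par\nobreak\smallskip}
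\newenvironment{proofof}[1]{\par\medskip\noindent{\it Proof of #1:}}{\hfill $\square$\par\medskip}

\newcommand{\real}{\mathbb{R}}
\newcommand{\nat}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\eps}{\varepsilon}

\title{\bfseries Robustness Limits of Incrementally Stabilizing\\ Time-Invariant Controllers in Discrete Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Projection-based and other nonsmooth controllers are used to escape limitations of linear time-invariant (LTI) control, and incremental stability is sought to make their behavior predictable. We show that incremental stability brings the robustness limitations back. We consider discrete-time loops with a strictly causal plant, an additive reference and an additive input disturbance. To every causal, time-invariant controller that incrementally stabilizes some plant, we associate one LTI controller, possibly infinite-dimensional, that stabilizes all the linear plants which the original controller incrementally stabilizes. It obeys the same sparsity and delay constraints, and its closed-loop incremental $\ell_q$ gains are no larger, for all locally Lipschitz plants and all $q$ at once. No smoothness, finite memory or Lyapunov certificate is assumed. For compact families of stabilizable and detectable LTI plants, a finite-dimensional LTI controller suffices for stabilization, so the attainable gain margins and the simultaneously stabilizable families are exactly the classical ones. The proof combines a dither of rapidly growing amplitude with Ramsey's theorem. For continuous piecewise-affine controllers, a second argument shows that one of the controller's own linear modes keeps the closed-loop poles in the closed unit disc for every LTI plant with which the loop is convergent. In contrast, for an unstable first-order plant, a sector-projected controller attains any gain margin if only input-to-state stability is required.
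\end{abstract}

\hrule
\vskip 1.5\baselineskip

\section{Introduction}

Nonsmooth elements are added to feedback loops in order to get past limits that bind all linear time-invariant (LTI) controllers. Projection-based controllers are a successful instance. The best known of them, the hybrid integrator-gain system (HIGS) \cite{Deenen}, can remove an overshoot that no LTI design avoids \cite{Dinther}. Without superposition, however, stability of an equilibrium says little about the response to persistent inputs, and one asks for \emph{incremental stability} \cite{Angeli} or \emph{convergence} \cite{Pavlov}. Bertollo, van den Eijnden and Heemels \cite{BEH} recently gave small-gain and Lyapunov conditions for incremental input-to-state stability ($\delta$ISS) of discrete-time projected loops. They were motivated by robust performance assessment, and they named synthesis as the next step. This raises the question of what synthesis can achieve. Is there a family of plants that some nonsmooth controller stabilizes incrementally, but that no LTI controller stabilizes?

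Classical comparisons between nonlinear and linear control cover special situations. For a single LTI plant, nonlinear time-varying control does not lower the optimal $\ell_2$ gain \cite{KP}, and neither linear time-varying nor differentiable nonlinear control lowers the optimal $\ell_\infty$ gain \cite{SD,DS}. Related results hold for unstructured uncertainty \cite{PT} and for uncertainty described by integral quadratic constraints \cite{PUS}. For general families the picture is the opposite. Periodic linear controllers stabilize any finite family of LTI plants \cite{KPT}. Shakouri, Heidema and van Waarde \cite{SHW} have shown that a time-invariant nonlinear dynamic state feedback stabilizes any compact set of stabilizable linear systems.

Two cases of our question are easy. If the controller is differentiable at the equilibrium and the incremental gain is linear, one can linearize. If a piecewise-linear loop has a common quadratic certificate as in \cite{BEH}, each of its modes is stable. In general neither argument applies. Sector projections are nonsmooth precisely at the equilibrium, and $\delta$ISS with a nonlinear gain need not provide derivatives anywhere. Linearizing along another trajectory, when this is possible, gives a \emph{time-varying} controller, and such controllers do beat LTI ones.

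In this paper we answer the question in the negative, for loops driven by a reference and an input disturbance. We make three contributions. First, we associate with each incrementally stabilizing, causal, time-invariant controller one LTI controller, which we call its \emph{shadow} (Theorem~\ref{thm:main}). The shadow may be infinite-dimensional, but it does not depend on the plant. For every linear plant, its closed-loop responses are limits of averages of increments of the nonlinear loop. It therefore inherits stability, even from $\delta$ISS with a nonlinear gain. It also inherits decentralized structure, and all finite incremental $\ell_q$ gains with locally Lipschitz nonlinear plants. For compact families of stabilizable and detectable LTI plants, incremental stabilization by time-invariant control is thus equivalent to finite-dimensional LTI stabilization (Corollary~\ref{cor:rational}). Second, for continuous piecewise-affine controllers and LTI plants, we show that convergence alone forces one linear mode of the controller to keep all closed-loop poles in the closed unit disc (Theorem~\ref{thm:mode}). Third, we construct a projected controller for an unstable first-order plant that gives input-to-state stability (ISS) with an arbitrarily large gain margin, whereas the incremental gain margin is finite and explicit (Proposition~\ref{prop:margin}).

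Several ingredients come from elsewhere. Smoothing a nonlinearity by dither is classical \cite{ZS}, as is the link between incremental gains and linearizations \cite{Willems}. Linearization by averaging, and the Corson--Klee observation that uniformly continuous maps are Lipschitz at large distances, belong to Banach space theory \cite{BL}. Our use of Ramsey's theorem follows the construction of spreading models \cite{BS}, and is related to its use for sliding-window processes \cite{AF}. The proof of Theorem~\ref{thm:mode} is akin to lexicographic differentiation \cite{Nesterov}. The step that we believe to be new is Proposition~\ref{prop:dither}: one dither makes a dynamic nonlinear operator LTI in the mean, even for perturbations that are generated from the dither by feedback.

Section~\ref{sec:prelim} fixes the stability notions and Section~\ref{sec:problem} states the problem. Section~\ref{sec:dither} treats general controllers, and Section~\ref{sec:pwa} piecewise-affine ones. Section~\ref{sec:examples} computes an exact gain margin and shows why the hypotheses are needed.

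\medskip
\noindent{\bf Notation:} We write $\nat=\{0,1,\ldots\}$, $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the induced matrix norm. The classes $\K$ and $\mathcal{KL}$ are the usual ones. Signals are defined on $\nat$ unless stated otherwise. The $\ell_q$ norm of $(|v(0)|,\ldots,|v(N)|)$ is $\|v\|_{q,N}$, and we put $\|v\|_N:=\|v\|_{\infty,N}$ and $\|v\|_{-1}:=0$. The delay $\sigma$ is given by $(\sigma v)(0)=0$ and $(\sigma v)(j+1)=v(j)$. The closed convex hull of a set of signals, for pointwise convergence, is denoted by $\overline{\mathrm{co}}$.

\section{Preliminaries: Incremental stability and convergence}
\label{sec:prelim}

An operator $T$ between signal spaces is \emph{causal} if $T(v)(j)$ depends only on $v(0),\ldots,v(j)$, and \emph{strictly causal} if it depends only on $v(0),\ldots,v(j-1)$. It is \emph{time-invariant} if $T\circ\sigma=\sigma\circ T$, which implies $T(0)=0$. A causal operator has a property \emph{on finite horizons} if, for each $N$, the map that it induces on signals restricted to $\{0,\ldots,N\}$ has this property. An \emph{LTI} operator is a convolution $(Tv)(j)=\sum_{s=0}^jT_{j-s}v(s)$, which need not be stable or rational.

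\begin{definition}
\label{def:inc}
A causal operator $T$ is \emph{incrementally stable} with gain $\gamma\in\K$ if
\begin{equation}
\label{eq:inc}
\|T(w_1)-T(w_2)\|_N\le\gamma(\|w_1-w_2\|_N)\qquad\text{for all }w_1,w_2\text{ and }N.
\end{equation}
For $q\in[1,\infty]$, its \emph{incremental $\ell_q$ gain} is the least $g$ such that $\|T(w_1)-T(w_2)\|_{q,N}\le g\|w_1-w_2\|_{q,N}$ for all $w_1,w_2$ and $N$. It is infinite if there is no such $g$.
\end{definition}

For a linear operator, \eqref{eq:inc} is bounded-input bounded-output stability. For a state-space system
\begin{equation}
\label{eq:ss}
x(j+1)=G(x(j),w(j)),
\end{equation}
we use the following two notions.

\begin{definition}
System \eqref{eq:ss} is \emph{$\delta$ISS} if there are $\beta\in\mathcal{KL}$ and $\gamma\in\K$ such that any two solutions with bounded inputs satisfy
\[
|x_1(j)-x_2(j)|\le\beta(|x_1(0)-x_2(0)|,j)+\gamma\Big(\sup_i|w_1(i)-w_2(i)|\Big),\qquad j\in\nat .
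\]
It has \emph{linear gain} $\bar\gamma$ if one can take $\gamma(s)=\bar\gamma s$.
\end{definition}

\begin{definition}
\label{def:conv}
System \eqref{eq:ss} is \emph{convergent} if, for each bounded input on $\mathbb Z$, exactly one solution is defined and bounded on $\mathbb Z$, and every solution starting at time $0$ converges to it.
\end{definition}

Since we prove necessary conditions, we have chosen weak definitions. By causality, $\delta$ISS implies \eqref{eq:inc} for the map from input to state with a fixed initial condition. The uniform global convergence used in \cite{BEH} implies Definition~\ref{def:conv}.

\section{Time-invariant controllers and problem formulation}
\label{sec:problem}

Throughout, a \emph{plant} is a strictly causal operator $P$, possibly nonlinear and time-varying, and a \emph{controller} is a causal operator $K$. They are connected by
\begin{equation}
\label{eq:loop}
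e=r-P(u+d),\qquad u=K(e),
\end{equation}
where $e(j)\in\real^p$ is the error and $u(j)\in\real^m$ the control input. The signal $r$ is a reference or sensor noise, and $d$ is an input disturbance. Equations \eqref{eq:loop} are uniquely solvable by recursion in time. They define a causal map
\[
\Sigma_{P,K}:\ w=(r,d)\ \mapsto\ z=(e,u),
\]
whose incremental $\ell_q$ gain we denote by $g_q(P,K)$. We say that $K$ \emph{incrementally stabilizes} $P$ if $\Sigma_{P,K}$ is incrementally stable. A triple $(A,B,C)$ stands for the plant
\begin{equation}
\label{eq:lti}
x_p(j+1)=Ax_p(j)+B(u(j)+d(j)),\qquad e(j)=r(j)-Cx_p(j),
\end{equation}
with $x_p(0)=0$ when it is viewed as an operator.

\subsection{Time-invariant controllers}

Any system
\begin{equation}
\label{eq:ctrl}
x_c(j+1)=F(x_c(j),e(j)),\qquad u(j)=H(x_c(j),e(j)),
\end{equation}
with $F(0,0)=0$ and $H(0,0)=0$ defines a time-invariant controller when started from $x_c(0)=0$.

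\begin{example}{Projected controllers}
Up to a shift of the state index, the controllers of \cite{BEH} are of the form \eqref{eq:ctrl} with $F(x_c,e)=\Pi_{\mathcal S(e)}(f_c(x_c,e))$ and $H=h_c\circ F$. Here $\Pi_{\mathcal S(e)}$ is a metric projection on a closed convex set, and $h_c$ is globally Lipschitz. If the output map of the plant is globally Lipschitz too, $\delta$ISS of the closed loop with respect to $(r,d)$ implies incremental stability of $\Sigma_{P,K}$.

A special case is the first-order projection element (FOPE)
\begin{equation}
\label{eq:fope}
u(j)=\Pi_{\mathcal S(e(j))}\big(au(j-1)+be(j)\big),
\end{equation}
where $\mathcal S(e)$ is the interval with endpoints $k_1e$ and $k_2e$. Its right-hand side is the median of three linear functions, so it is continuous and piecewise linear. The HIGS corresponds to $a=1$ and $k_1=0$.
\end{example}

We will not use a state-space model until Section~\ref{sec:pwa}. The only regularity that we need is the following.

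\begin{assumption}
\label{ass:coarse}
The controller $K$ is Borel measurable on finite horizons, and for each $N$ there is $L_N<\infty$ such that
\begin{equation}
\label{eq:coarse}
\|K(e_1)-K(e_2)\|_N\le L_N\big(1+\|e_1-e_2\|_N\big)\qquad\text{for all }e_1,e_2 .
\end{equation}
\end{assumption}

This holds if $F$ and $H$ are globally Lipschitz. By the next lemma, proved in Appendix~\ref{app:technical}, it also holds for every controller that is relevant to our problem.

\begin{lemma}
\label{lem:automatic}
If $K$ incrementally stabilizes some plant $P$, or if $g_q(P,K)<\infty$ for some $P$ and $q$, then $K$ satisfies Assumption~\ref{ass:coarse}.
\end{lemma}

\subsection{Problem formulation}

Let $\mathcal P$ be an arbitrary family of plants, describing for instance uncertain parameters, unknown delays or component failures. We ask whether a time-invariant controller can incrementally stabilize every member of $\mathcal P$ when no LTI controller can, and whether it can achieve smaller incremental gains. Section~\ref{sec:dither} answers this for linear plants, and for locally Lipschitz plants when the incremental $\ell_q$ gain is finite. Section~\ref{sec:pwa} treats the corresponding question for convergence, in the piecewise-affine case.

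\section{Dither and averaging approach}
\label{sec:dither}

\subsection{The LTI shadow of a controller}

Our main result is the following.

\begin{thm}
\label{thm:main}
Let $K$ be a time-invariant controller satisfying Assumption~\ref{ass:coarse}. There is an LTI controller $\bar K$, with impulse response $(\bar K_n)_{n\in\nat}$ depending only on $K$, that has the following properties.
\begin{enumerate}[(i)]
\item For every linear plant $P$ and every signal $v=(v_r,v_d)$,
\begin{equation}
\label{eq:hull}
\Sigma_{P,\bar K}(v)\in\overline{\mathrm{co}}\,\big\{\Sigma_{P,K}(w+v)-\Sigma_{P,K}(w)\ :\ w=(r,0),\ r\text{ arbitrary}\big\}.
\end{equation}
\item If $K$ incrementally stabilizes a linear plant $P$ with gain $\gamma\in\K$, then $\bar K$ stabilizes $P$, and $g_\infty(P,\bar K)\le\inf_{s>0}\gamma(s)/s$.
\item For every plant $P$ that is locally Lipschitz on finite horizons, and every $q\in[1,\infty]$,
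\[
g_q(P,\bar K)\le g_q(P,K).
\]
\item If component $i$ of $K(e)(n)$ does not depend on component $i'$ of $e(0)$, then entry $(i,i')$ of $\bar K_n$ is zero.
\end{enumerate}
\end{thm}

We call $\bar K$ a \emph{shadow} of $K$. Item (i) transfers to it every closed convex specification that the increments satisfy around all references. Examples are frequency-weighted gain bounds and envelopes for the response to an added step. Items (iii) and (iv), with Lemma~\ref{lem:automatic}, show that LTI controllers are optimal among time-invariant ones for worst-case incremental gains, under any sparsity and delay constraints.

For the usual robust stabilization problem, finite-dimensional controllers suffice. The next corollary follows from the theorem by an approximation argument given in Appendix~\ref{app:technical}.

\begin{corollary}
\label{cor:rational}
Let $\mathcal P$ be a nonempty compact set of stabilizable and detectable triples $(A,B,C)$. The following are equivalent:
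\begin{enumerate}[(a)]
\item some time-invariant controller $K$ incrementally stabilizes every $P\in\mathcal P$;
\item some finite-dimensional LTI controller $K'$ makes the closed-loop matrix Schur for every $P\in\mathcal P$.
\end{enumerate}
Given $K$ as in (a) and $\eps>0$, one can choose $K'$ so that $g_q(P,K')\le g_q(P,K)+\eps$ for all $P\in\mathcal P$ and all $q\in[1,\infty]$.
\end{corollary}

Finite families of different orders are included, by padding with stable states. For example, take $\mathcal P=\{0,P\}$. Then a time-invariant controller that is itself incrementally stable can incrementally stabilize $P$ only if a stable LTI controller can, which is the strong stabilization problem of \cite{YBL}.

\subsection{Construction of the shadow}

Write $K(e)(n)=K_n(e(0),\ldots,e(n))$. Time invariance gives
\begin{equation}
\label{eq:ti}
K_t(0,\ldots,0,e_s,\ldots,e_t)=K_{t-s}(e_s,\ldots,e_t),\qquad 0\le s\le t .
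\end{equation}
Fix a smooth probability density $\phi$ on $\real^p$ supported in the unit ball, and put $c_\phi:=\int|\nabla\phi|$. Let $\xi_0,\xi_1,\ldots$ be independent random vectors with density $\phi$. For positive integers $\rho_0<\cdots<\rho_n$, define the $m\times p$ matrix
\begin{equation}
\label{eq:J}
J_n(\rho_0,\ldots,\rho_n):=-\frac1{\rho_0}\int_{\real^p}\E\big[K_n(\rho_0y,\rho_1\xi_1,\ldots,\rho_n\xi_n)\big]\,\nabla\phi(y)^\top dy .
\end{equation}
If $K_n$ is Lipschitz, integration by parts shows that this is the mean of $\partial u(n)/\partial e(0)$ under the input $e(j)=\rho_j\xi_j$. Since $\int\nabla\phi=0$, we may subtract $K_n(0,\rho_1\xi_1,\ldots,\rho_n\xi_n)$ inside the expectation. Then \eqref{eq:coarse} gives
\begin{equation}
\label{eq:Jbound}
\|J_n(\rho_0,\ldots,\rho_n)\|\le c_\phi L_n\frac{1+\rho_0}{\rho_0}\le2c_\phi L_n .
\end{equation}

The amplitudes will grow with time, so these matrices describe a time-varying filter. The next lemma selects amplitudes for which the time variation is as small as we wish.

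\begin{lemma}
\label{lem:ramsey}
There are matrices $\bar K_n$, $n\in\nat$, and infinite sets $I_1\supset I_2\supset\cdots$ of positive integers such that
\[
\|J_n(\rho_0,\ldots,\rho_n)-\bar K_n\|\le 1/l
\]
whenever $n\le l$ and $\rho_0<\cdots<\rho_n$ belong to $I_l$.
\end{lemma}

\begin{proof}
Ramsey's theorem \cite{Ramsey} states that, if the $(n+1)$-element subsets of an infinite set are colored with finitely many colors, then some infinite subset has all its $(n+1)$-element subsets of one color. By \eqref{eq:Jbound}, the range of $J_n$ splits into finitely many sets of diameter at most $1/l$, which we use as colors.

Let $I_0$ be the set of positive integers. Given $I_{l-1}$, apply the theorem successively for $n=0,\ldots,l$. This gives an infinite $I_l\subset I_{l-1}$ such that, for each $n\le l$, the values of $J_n$ on increasing tuples from $I_l$ form a set of diameter at most $1/l$. For fixed $n$, the closures of these sets are nested and compact, and they shrink to a point $\bar K_n$.
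\end{proof}

We define $\bar K$ as the convolution with $(\bar K_n)_{n\in\nat}$. Given a random signal $\theta$, we call a random signal $\delta$ \emph{predictable} if each $\delta(j)$ is a Borel function of $\theta(0),\ldots,\theta(j-1)$. In particular, $\delta(0)$ is deterministic.

\begin{prop}
\label{prop:dither}
For all $N\in\nat$ and $R,\eps>0$ there is a bounded random signal $\theta$ such that every predictable $\delta$ with $\|\delta\|_N\le R$ satisfies
\begin{equation}
\label{eq:dither}
\big\|\E\big[K(\theta+\delta)-K(\theta)\big]-\bar K\,\E[\delta]\big\|_N\le\eps\,\E\|\delta\|_N .
\end{equation}
\end{prop}

\begin{proof}
Put $\eps':=\eps/(2N+2)$ and fix an integer $l\ge\max\{N,1/\eps'\}$. Set $\rho_{-1}:=0$. As $I_l$ is infinite, we can successively choose $\rho_0<\cdots<\rho_N$ in $I_l$ with
\begin{equation}
\label{eq:sep}
c_\phi L_N\,\frac{1+\rho_{s-1}+R}{\rho_s}\le\eps',\qquad s=0,\ldots,N .
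\end{equation}
Let $\theta(j):=\rho_j\xi_j$ for $j\le N$, and $\theta(j):=0$ afterwards.

\proofstep{Perturbing one sample:}
Fix $0\le s\le t\le N$. For $\eta\in(\real^p)^s$ and $a\in\real^p$, define
\[
f_{t,s}(\eta,a):=\E\big[K_t(\eta,\ a+\theta(s),\ \theta(s+1),\ldots,\theta(t))\big].
\]
As a function of $a$, this is the convolution of a locally bounded Borel function with a smooth, compactly supported kernel. It is therefore continuously differentiable in $a$, with
\begin{equation}
\label{eq:deriv}
\partial_af_{t,s}(\eta,a)=-\frac1{\rho_s}\int_{\real^p}\E\big[K_t(\eta,\ a+\rho_sy,\ \theta(s+1),\ldots,\theta(t))\big]\nabla\phi(y)^\top dy .
\end{equation}
By \eqref{eq:ti} and \eqref{eq:J}, we have $\partial_af_{t,s}(0,0)=J_{t-s}(\rho_s,\ldots,\rho_t)$. By Lemma~\ref{lem:ramsey}, this is within $\eps'$ of $\bar K_{t-s}$.

Suppose that $|a|\le R$ and that all entries of $\eta$ have norm at most $\rho_{s-1}+R$. By \eqref{eq:coarse}, replacing $(\eta,a)$ by $(0,0)$ changes the expectation in \eqref{eq:deriv} by at most $L_N(1+\rho_{s-1}+R)$. Hence \eqref{eq:sep} gives $\|\partial_af_{t,s}(\eta,a)-\bar K_{t-s}\|\le2\eps'$. Integrating along the segment from $0$ to $a$, we obtain, for all such $\eta$ and $a$,
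\begin{equation}
\label{eq:onesample}
|f_{t,s}(\eta,a)-f_{t,s}(\eta,0)-\bar K_{t-s}a|\le2\eps'|a| .
\end{equation}

\proofstep{Perturbing all samples:}
Let $\eta_s:=(\theta(j)+\delta(j))_{j<s}$. Switching on the perturbation one sample at a time, from the oldest to the newest, we write $K(\theta+\delta)(t)-K(\theta)(t)$ as
\[
\sum_{s=0}^t\Big[K_t\big(\eta_s,\theta(s)+\delta(s),\theta(s+1),\ldots,\theta(t)\big)-K_t\big(\eta_s,\theta(s),\theta(s+1),\ldots,\theta(t)\big)\Big].
\]
Both $\eta_s$ and $\delta(s)$ are functions of $\theta(0),\ldots,\theta(s-1)$, and the samples $\theta(s),\ldots,\theta(t)$ are independent of these. The expectation of the $s$-th term is therefore $\E[f_{t,s}(\eta_s,\delta(s))-f_{t,s}(\eta_s,0)]$. The entries of $\eta_s$ have norm at most $\rho_{s-1}+R$. By \eqref{eq:onesample}, this expectation differs from $\bar K_{t-s}\E[\delta(s)]$ by at most $2\eps'\E|\delta(s)|$. Summing over $s$ gives \eqref{eq:dither}.
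\end{proof}

\begin{example}{Shadow of a FOPE}
Consider \eqref{eq:fope} with $k_1<b<k_2$. Under the dither, $|u(j-1)|\le\max\{|k_1|,|k_2|\}\rho_{j-1}$. As the ratios $\rho_{j-1}/\rho_j$ tend to zero, the probability that the projection is inactive at all times $j\le n$ tends to one. The derivative $\partial u(n)/\partial e(0)$ is bounded, so $\bar K_n=a^nb$. In particular, the shadow of a HIGS with $0<b<k_2$ is the linear integrator from which it was built.
\end{example}

\subsection{Closing the loop}

In the loop \eqref{eq:loop}, the increment of the error is predictable because the plant is strictly causal. This lets us apply Proposition~\ref{prop:dither} to it.

\begin{proofof}{Theorem~\ref{thm:main}}
We fix a horizon $N$ and restrict all signals to $\{0,\ldots,N\}$.

\proofstep{Proof of (i):}
For any signal $\theta$, the input $w^\theta:=(\theta+PK(\theta),0)$ produces $z=(\theta,K(\theta))$. Since $P$ is linear, the increment $(\delta e,\delta u):=\Sigma_{P,K}(w^\theta+v)-\Sigma_{P,K}(w^\theta)$ satisfies
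\begin{equation}
\label{eq:incr}
\delta e=v_r-P(\delta u+v_d),\qquad\delta u=K(\theta+\delta e)-K(\theta).
\end{equation}
By strict causality and induction on $j$, $\delta e(j)$ is a Borel function of $\theta(0),\ldots,\theta(j-1)$. Moreover, $\|\delta e\|_j\le c(1+\|\delta u\|_{j-1})$ with $c$ depending only on $P$, $v$ and $N$, while $\|\delta u\|_j\le L_j(1+\|\delta e\|_j)$. Hence $\|\delta e\|_N\le R$ for a constant $R$ that \emph{does not depend on $\theta$}.

Now let $\theta$ be the dither of Proposition~\ref{prop:dither} for $N$, this $R$, and any $\eps>0$. Taking expectations in \eqref{eq:incr}, we find that $(\bar e,\bar u):=\E[(\delta e,\delta u)]$ satisfies
\[
\bar e=v_r-P(\bar u+v_d),\qquad\bar u=\bar K\bar e+\Delta,\qquad\|\Delta\|_N\le\eps R .
\]
These linear equations have a unique solution, which depends continuously on $\Delta$ and equals $\Sigma_{P,\bar K}(v)$ for $\Delta=0$. Thus $(\bar e,\bar u)\to\Sigma_{P,\bar K}(v)$ as $\eps\to0$. The mean of a bounded random vector lies in the closed convex hull of its values. So \eqref{eq:hull} holds on the horizon $N$. As $N$ is arbitrary, it holds for pointwise convergence.

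\proofstep{Proof of (ii):}
Each increment in \eqref{eq:hull} has $\|\cdot\|_N$ at most $\gamma(\|v\|_N)$. By convexity, so does $\Sigma_{P,\bar K}(v)$. The map $\Sigma_{P,\bar K}$ is linear, so scaling $v$ to have $\|v\|_N=s$ gives $g_\infty(P,\bar K)\le\gamma(s)/s$ for each $s>0$.

\proofstep{Proof of (iii):}
We may assume that $g:=g_q(P,K)<\infty$. Let $\nu$ be a plant input at which $P$ is differentiable. The derivative $P'$ at $\nu$ is a linear plant. We first show that
\begin{equation}
\label{eq:lin}
\|\Sigma_{P',\bar K}(v)\|_{q,N}\le g\|v\|_{q,N}\qquad\text{for all }v .
\end{equation}
Let $\theta$ be the dither for $N$, $R=1$ and $\eps$. The input $w^\theta:=(\theta+P(\nu),\ \nu-K(\theta))$ produces $z=(\theta,K(\theta))$, and it keeps the plant input equal to $\nu$ whatever the value of $\theta$. For $\tau>0$, let $(\delta e,\delta u):=\Sigma_{P,K}(w^\theta+\tau v)-\Sigma_{P,K}(w^\theta)$. Then $\|(\delta e,\delta u)\|_{q,N}\le\tau g\|v\|_{q,N}$, and
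\[
\delta e=\tau v_r-\big[P(\nu+\delta u+\tau v_d)-P(\nu)\big],\qquad\delta u=K(\theta+\delta e)-K(\theta).
\]
As before, $\delta e$ is predictable, and $\|\delta e\|_N\le1$ for small $\tau$. The bracket equals $P'(\delta u+\tau v_d)+o(\tau)$, uniformly in $\theta$. Hence $(\bar e,\bar u):=\E[(\delta e,\delta u)]/\tau$ satisfies $\|(\bar e,\bar u)\|_{q,N}\le g\|v\|_{q,N}$ and, by \eqref{eq:dither},
\[
\bar e=v_r-P'(\bar u+v_d)+o(1),\qquad\|\bar u-\bar K\bar e\|_N\le\eps g\|v\|_{q,N}.
\]
Letting $\tau\to0$ and then $\eps\to0$ proves \eqref{eq:lin}.

The map $\Sigma_{P,\bar K}$ is locally Lipschitz, by recursion in time. Let $\nu(w)=u+d$ be the plant input in this loop. The map $w\mapsto(r,\nu(w))$ has the locally Lipschitz inverse
\[
(r,\nu)\mapsto\big(r,\ \nu-\bar K(r-P(\nu))\big),
\]
which sends null sets to null sets. By Rademacher's theorem, for almost every $w$, the map $\Sigma_{P,\bar K}$ is therefore differentiable at $w$ and $P$ is differentiable at $\nu(w)$. At such $w$, differentiating \eqref{eq:loop} shows that the derivative of $\Sigma_{P,\bar K}$ is $\Sigma_{P',\bar K}$. By \eqref{eq:lin}, it has norm at most $g$. A locally Lipschitz map whose derivative has norm at most $g$ almost everywhere is $g$-Lipschitz. As $N$ is arbitrary, (iii) follows.

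\proofstep{Proof of (iv):}
Entry $(i,i')$ of \eqref{eq:J} is the integral of $\partial\phi/\partial y_{i'}$ against a function that does not depend on $y_{i'}$. It vanishes for all amplitudes, and so does the same entry of $\bar K_n$.
\end{proofof}

For linear plants, the hypotheses can be weakened in two further ways.

\begin{remark}[Process disturbances only]
In \cite{BEH}, the external input enters through the state equation of the plant. For an LTI plant, this corresponds to $d=0$ and $r=W\omega$, where $\omega$ is the disturbance and $W$ is a proper rational matrix. Suppose that $W$ has full row rank, which for a scalar error only means $W\ne0$. Then $WW^+=\sigma^l$ for some $l$ and some LTI operator $W^+$. Take $v=(W\omega,0)$ in \eqref{eq:hull}. By time invariance, each increment on the right, delayed by $l$ steps, is the increment caused by changing the disturbance from $W^+r$ to $W^+r+\sigma^l\omega$. Under Assumption~\ref{ass:coarse}, the shadow therefore inherits incremental stability and the incremental gains of the map $\omega\mapsto z$.
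\end{remark}

\begin{remark}[Small signals only]
Let $K$ be time-invariant and locally Lipschitz on finite horizons. Suppose that, for each $P$ in a family of linear plants, the incremental $\ell_q$ bound $g_P$ holds only for inputs in a neighborhood of zero, which may depend on $P$ and $N$. By the Arzel\`a--Ascoli theorem and a diagonal argument, the controllers $K(\tau\,\cdot)/\tau$ converge along a sequence $\tau\downarrow0$, locally uniformly on finite horizons. The limit $K^0$ is time-invariant, and globally Lipschitz on finite horizons. By recursion in time, $\Sigma_{P,K^0}(w)=\lim\Sigma_{P,K}(\tau w)/\tau$, so $g_q(P,K^0)\le g_P$. A shadow of $K^0$ then achieves all the bounds $g_P$.
\end{remark}

\section{Linear-mode approach for piecewise-affine controllers}
\label{sec:pwa}

We now assume that $\Phi:=(F,H)$ in \eqref{eq:ctrl} is continuous, vanishes at zero, and is affine on each of finitely many polyhedra covering $\real^{n_c}\times\real^p$. This includes all interconnections of finite-dimensional LTI filters and FOPEs without algebraic loops. A \emph{mode} is the linear part
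\[
M=\begin{bmatrix}A_c&B_c\\C_c&D_c\end{bmatrix}
\]
of $\Phi$ on one of these polyhedra with nonempty interior. Let $\mathcal R_M$ be the reachable subspace of $(A_c,B_c)$. Let $K_M$ be the LTI controller with matrices $M$ and state space $\mathcal R_M$, whose order is at most $n_c$.

For this class, incremental stability can be replaced by convergence, at the price of allowing poles on the unit circle. Convergence concerns bounded inputs and provides no gain, so the dither of Section~\ref{sec:dither} cannot be used. We use slowly growing exponentials instead.

\begin{thm}
\label{thm:mode}
For every such piecewise-affine controller there is a mode $M$ with the following property. If the closed loop \eqref{eq:lti}--\eqref{eq:ctrl} with a plant $(A,B,C)$ is convergent, then the loop of the same plant with $K_M$ has all its eigenvalues in the closed unit disc. If the first loop is in addition $\delta$ISS with linear gain $\bar\gamma$, then the $\ell_\infty$ gain of the second loop from $w$ to its state, starting at zero, is at most $\bar\gamma$.
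\end{thm}

\begin{proof}
Let $\mathcal P$ be the set of plants for which the closed loop is convergent. We may assume that it is nonempty. Each of these loops has the following property:
\begin{quote}
(U) two bounded solutions on $j\le0$ with the same bounded input coincide.
\end{quote}
Indeed, extend the input by zero to $j>0$. Both solutions then remain bounded in forward time, so they are equal by Definition~\ref{def:conv}.

Near the origin, $\Phi$ agrees with a continuous, positively homogeneous, piecewise-linear map whose pieces are modes of $\Phi$. Bounded solutions for this map can be scaled into the region where the two maps agree. Hence (U), and the gain bound for equal initial states, hold for it as well. We use nothing else, so we may assume that $\Phi$ is positively homogeneous. Choose nonzero linear functionals $\psi_1,\ldots,\psi_k$ such that $\Phi$ equals a mode on each \emph{chamber}, that is, on each nonempty set where all the $\psi_i$ have prescribed nonzero signs.

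\proofstep{Step 1: A trajectory with constant signs.}
Fix $\eps>0$. Call a sequence $\pi(j)=(x_c(j),e(j))$, $j\le0$, an \emph{$\eps$-path} if
\begin{itemize}
\item it is a finite sum of terms $\lambda^j\chi$, with $\lambda\in(1,1+\eps)$ and $\chi\in\real^{n_c}\times\real^p$;
\item $x_c(j+1)=F(\pi(j))$ for $j<0$;
\item for each $i$, the sign of $\psi_i(\pi(j))$ in $\{-1,0,1\}$ does not depend on $j$.
\end{itemize}
The zero sequence is an $\eps$-path. Let $\pi$ be one with the largest number of nonzero signs, and let $\Lambda\in(1,1+\eps)$ exceed all its rates $\lambda$. Let $V$ be the common kernel of the $\psi_i$ that vanish on $\pi$, or the whole space if there are none.

For each of the other functionals, $|\psi_i(\pi(j))|/\Lambda^j$ is positive and tends to infinity as $j\to-\infty$. So there is $c>0$ such that adding to $\pi(j)$ a vector of norm at most $c\Lambda^j$ preserves the nonzero signs. Let $\Phi'=(F',H')$ be the directional derivative of $\Phi$ at $\pi(0)$, which is continuous and positively homogeneous. Then
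\begin{equation}
\label{eq:tangent}
\Phi(\pi(j)+\chi)=\Phi(\pi(j))+\Phi'(\chi)\qquad\text{for }|\chi|\le c\Lambda^j,\quad j\le0 .
\end{equation}
To see this, suppose first that none of the functionals vanishing on $\pi$ vanishes at $\chi$. Then the points $\pi(j)+\tau\chi$ and $\pi(0)+\tau\chi$, $0<\tau\le1$, all lie in one chamber, and $\Phi$ is linear on its closure. The general case follows by continuity.

Let $M$ be the mode of a chamber whose closure contains $\pi(0)$. For small $\chi\in V$, the point $\pi(0)+\chi$ has the same signs as $\pi(0)$, so it lies in that closure. Hence
\begin{equation}
\label{eq:onV}
\Phi'(\chi)=M\chi\qquad\text{for all }\chi\in V .
\end{equation}
None of these objects depends on the plant.

\proofstep{Step 2: Increments cannot grow faster than $\Lambda^j$.}
Take a plant in $\mathcal P$. The inputs $r(j)=e(j)$ and $d(j)=-H(\pi(j))$ yield a bounded solution on $j\le0$ in which $x_p=0$ and the controller follows $\pi$. Let $G'$ be the closed-loop map of this plant with $\Phi'$, that is, for $x=(x_p,x_c)$,
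\[
G'(x,(r,d)):=\big(Ax_p+B(H'(\chi)+d),\ F'(\chi)\big),\qquad\chi:=(x_c,\ r-Cx_p).
\]
Suppose that $x(j+1)=G'(x(j),0)$ for $j<0$ and that $\sup_{j\le0}|x(j)|/\Lambda^j<\infty$. By \eqref{eq:tangent}, adding a small positive multiple of $x$ to the solution above gives a bounded solution with the same input. By (U), $x$ must be zero.

\proofstep{Step 3: The subspace $V$ contains $\mathcal R_M\times\real^p$.}
Fix one plant in $\mathcal P$, a vector $r\in\real^p$, and a number $\lambda\in(\Lambda,1+\eps)$ that is not an eigenvalue of $A$ or $A_c$. We claim that the solutions $x$ of
\[
\lambda x=\tau\,G'(x,(r,0)),\qquad\tau\in[0,1],
\]
form a bounded set. Otherwise, normalizing and passing to a limit gives a unit vector $\hat x$ and $\tau\in(0,1]$ with $G'(\hat x,0)=(\lambda/\tau)\hat x$. The sequence $(\lambda/\tau)^j\hat x$ then contradicts Step~2.

Schaefer's theorem states that a continuous map $T$ of $\real^n$ has a fixed point if the solutions of $x=\tau T(x)$, $\tau\in[0,1]$, form a bounded set. So there is $x=(x_p,x_c)$ with $\lambda x=G'(x,(r,0))$. Put $e:=r-Cx_p$ and $\chi:=(x_c,e)$, so that $\lambda x_c=F'(\chi)$. By \eqref{eq:tangent}, the sequence $\pi(j)+\eta\lambda^j\chi$ is an $\eps$-path for small $\eta>0$, and it has all the nonzero signs of $\pi$. By maximality it has no others, so $\chi\in V$.

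Now \eqref{eq:onV} gives
\[
x_c=(\lambda I-A_c)^{-1}B_ce,\qquad x_p=(\lambda I-A)^{-1}B(C_cx_c+D_ce).
\]
Thus $r=e+Cx_p$ is the image of $e$ under a linear map that does not depend on $r$. Since $r$ was arbitrary, this map sends the subspace
\[
\big\{e\in\real^p:\ ((\lambda I-A_c)^{-1}B_ce,\ e)\in V\big\}
\]
onto $\real^p$. The subspace is therefore all of $\real^p$. This holds for infinitely many $\lambda$, so the inclusion in $V$ holds identically in $\lambda$. Expanding at $\lambda=\infty$ gives $(0,e)\in V$ and $(A_c^nB_ce,0)\in V$ for all $e$ and $n$, as required.

\proofstep{Step 4: Conclusion.}
Take any plant in $\mathcal P$. By Step~3 and \eqref{eq:onV}, the restriction of $G'$ to states with $x_c\in\mathcal R_M$ is the linear closed loop with $K_M$. Suppose that it has an eigenvalue $\mu$ with $|\mu|>\Lambda$, and take an eigenvector $\hat x$ with nonzero real part. Then $\mathrm{Re}(\mu^j\hat x)$ contradicts Step~2. So the spectral radius is below $1+\eps$ for every plant in $\mathcal P$. There are finitely many modes, so one of them occurs for a sequence $\eps\downarrow0$. This proves the first claim.

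For the second, start the solution of Step~2 at time $-N$, and add $\eta v$ to its input without changing its initial state. For small $\eta>0$, \eqref{eq:tangent} shows that the state increment up to time $0$ is $\eta$ times the zero-state response of the linear loop to $v$. This response is therefore bounded by $\bar\gamma\sup_j|v(j)|$, for every $N$.
\end{proof}

\begin{example}{Networks of FOPEs}
Suppose that the controller consists of LTI filters and $n$ FOPEs, without algebraic loops. Freezing each FOPE at the gain $k_1$, the gain $k_2$, or its unprojected dynamics gives at most $3^n$ linear controllers. If the network makes all the loops of a family of LTI plants convergent, then the reachable part of one of these controllers leaves none of the loops with a pole outside the closed unit disc. This necessary condition holds regardless of how convergence was certified.
\end{example}

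\section{Examples}
\label{sec:examples}

\subsection{Gain margin of an unstable plant}

Fix $a>1$ and $\bar b>1$, and consider the family
\begin{equation}
\label{eq:family}
x_p(j+1)=ax_p(j)+b\,(u(j)+d(j)),\qquad e=r-x_p,\qquad b\in[1,\bar b].
\end{equation}
By the solution of the gain margin problem \cite{Tannenbaum,KT}, one finite-dimensional LTI controller stabilizes all these plants if and only if
\begin{equation}
\label{eq:margin}
\bar b<b^*(a):=\Big(\frac{a+1}{a-1}\Big)^2 .
\end{equation}

\begin{prop}
\label{prop:margin}
For the family \eqref{eq:family}, the following hold.
\begin{enumerate}[(i)]
\item Some time-invariant controller incrementally stabilizes every plant if and only if $\bar b<b^*(a)$.
\item If a piecewise-affine controller as in Section~\ref{sec:pwa} makes every loop convergent, then $\bar b\le b^*(a)$.
\item For every $\bar b$, some globally Lipschitz, sector-projected controller with two states makes every loop ISS with linear gain. For $w=0$, all states vanish after three steps.
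\end{enumerate}
\end{prop}

\begin{proof}
Item (i) follows from Corollary~\ref{cor:rational} and \eqref{eq:margin}.

For (ii), let $M$ be the mode of Theorem~\ref{thm:mode} and let $\lambda\in(1,a)$. Replacing $M$ by $M/\lambda$ and $a$ by $a/\lambda$ divides each closed-loop matrix by $\lambda$, which makes it Schur. Hence $\bar b<b^*(a/\lambda)$. Let $\lambda\downarrow1$.

For (iii), the controller stores the previous values $e^-$ and $u^-$, and applies
\begin{equation}
\label{eq:adaptive}
u=\Pi_{\mathcal S(e)}\left(\frac{a\,e\,|u^-|}{\max\{|ae^--e|,\ |u^-|,\ |e|/(1+\bar b)\}}\right),
\end{equation}
where $\mathcal S(e)$ is the interval with endpoints $ae/\bar b$ and $ae$, and $0/0:=0$. The denominator is a norm of $(e,e^-,u^-)$. The fraction is thus positively homogeneous of degree one and locally Lipschitz away from zero, so it is globally Lipschitz. The same holds for $u$, which is the median of the fraction and the two endpoints.

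Let $w=0$ and take any initial state. The projection at time $0$ ensures that $a|e^-|\le\bar b|u^-|$ at time $1$. At that time the plant equation gives $ae^--e=bu^-$, so
\[
|e|\le(\bar b+b)|u^-|\le(1+\bar b)\,b\,|u^-| .
\]
The denominator in \eqref{eq:adaptive} therefore equals $b|u^-|$, and $u(1)=ae(1)/b$. This also holds if $u^-=0$, since then $e(1)=0$. It follows that $x_p(2)=0$, and the whole state is zero at time $3$.

For general $w$, compare the solution from time $j$ onwards with the zero-input solution from the same state. The closed-loop map is globally Lipschitz, so there is a constant $c$ with $|x(j+3)|\le c\max_{j\le i<j+3}|w(i)|$ for all $j$. The first three states are bounded linearly in terms of the initial state and the input. This is ISS with linear gain.
\end{proof}

For instance, let $a=2$ and $b\in[1,9]$. The controller \eqref{eq:adaptive} is deadbeat for each of these plants. Yet no time-invariant controller, however complex, incrementally stabilizes all of them.

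\subsection{Necessity of the hypotheses}

Proposition~\ref{prop:margin} shows that incremental stability cannot be weakened to ISS. Two other hypotheses are also needed.

\begin{example}{Time invariance}
Take the plants in \eqref{eq:family} with $a=2$ and $b\in\{-1,1\}$. In the spirit of \cite{KPT}, let $u(j)=2(-1)^je(j)$. For $w=0$, this gives $x_p(j+1)=2(1-b(-1)^j)x_p(j)$. Both loops are linear, periodic and deadbeat, hence incrementally stable.

With a proper LTI controller $n(z)/m(z)$, $m$ monic, the characteristic polynomials are $(z-2)m(z)\pm n(z)$. They are monic, so if both were Schur they would both be positive at $z=2$. But their sum vanishes there. Thus Corollary~\ref{cor:rational} fails for time-varying controllers.
\end{example}

\begin{example}{The reference input, for nonlinear plants}
Let $x_p(j+1)=3\sin x_p(j)+u(j)+d(j)$ and $e=-x_p$, so that $r=0$. The controller $u=3\sin e$ gives $x_p(j+1)=d(j)$, and the incremental gain from $d$ to $z$ is finite.

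Suppose that an LTI controller $\bar K$ also gave a finite incremental gain. Write transfer functions in the delay variable $\zeta$, and put $h:=\zeta/(1+\zeta\bar K)$. The input $d$ can hold $x_p$ at any value from time $1$ on. Linearizing there shows that $h/(1-\alpha h)$ is analytic in the unit disc for every $\alpha\in[-3,3]$. So $h$ is analytic and omits all real values of modulus at least $1/3$. The complement of these values is the conformal image of the disc under $\frac23\zeta/(1+\zeta^2)$. The Schwarz lemma gives $|h'(0)|\le2/3$, whereas $h'(0)=1$. Hence the input $r$ cannot be dropped from Theorem~\ref{thm:main}(iii).
\end{example}

\section{Conclusions}

In the discrete-time loop \eqref{eq:loop}, a time-invariant controller that incrementally stabilizes a family of linear plants can be replaced by one LTI controller, possibly infinite-dimensional, with the same sparsity and delay pattern and no larger incremental gains. The same holds for locally Lipschitz plants when the incremental gains are finite. The synthesis of projected controllers for robust incremental stability or worst-case incremental gain therefore cannot improve on LTI synthesis. Any benefit has to be sought in non-incremental robustness, as in Proposition~\ref{prop:margin}(iii), in the response to particular inputs such as a step from rest, or in a lower controller order.

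We have not treated continuous-time controllers. We also leave open whether a controller that is not piecewise affine can exceed the LTI robustness limits by a positive margin while keeping the loops convergent but not incrementally stable.

\small
\normalsize

\appendix
\section{Proofs of technical results}
\label{app:technical}

\begin{proofof}{Lemma~\ref{lem:automatic}}
Under either hypothesis, for each $N$ there is $\gamma_N\in\K$ with
\[
\|\Sigma_{P,K}(w_1)-\Sigma_{P,K}(w_2)\|_N\le\gamma_N(\|w_1-w_2\|_N).
\]
Given $e_1,e_2$, let $u_i:=K(e_i)$ and $r_i:=e_i+P(0)$. Let $d_i(j):=-u_i(j)$ for $j<N$, and $d_i(j):=0$ for $j\ge N$. Since $P$ is strictly causal, $(e_i,u_i)$ solves \eqref{eq:loop} up to time $N$ for the input $(r_i,d_i)$. Hence
\[
\|u_1-u_2\|_N\le\gamma_N\big(\|e_1-e_2\|_N+\|u_1-u_2\|_{N-1}\big).
\]
By induction, $\|u_1-u_2\|_N\le\alpha_N(\|e_1-e_2\|_N)$, where $\alpha_{-1}:=0$ and $\alpha_N(s):=\gamma_N(s+\alpha_{N-1}(s))$. So $K$ is continuous on finite horizons, and in particular Borel measurable. The segment from $e_1$ to $e_2$ can be cut into at most $1+\|e_1-e_2\|_N$ pieces of length at most one. This gives \eqref{eq:coarse} with $L_N=\alpha_N(1)$.
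\end{proofof}

\begin{proofof}{Corollary~\ref{cor:rational}}
Clearly (b) implies (a). Assume (a). By Lemma~\ref{lem:automatic}, $K$ has a shadow $\bar K$. We identify LTI operators with formal power series in the delay variable $\zeta$. Let $\mathcal A$ denote the matrix series with summable coefficients, normed by $\sum_n\|T_n\|$. This norm is complete and submultiplicative, and it dominates all $\ell_q$ gains. By Theorem~\ref{thm:main}(ii), for every $P\in\mathcal P$,
\[
\Sigma_{P,\bar K}=\begin{bmatrix}I\\ \bar K\end{bmatrix}(I+P\bar K)^{-1}\begin{bmatrix}I&-P\end{bmatrix}\in\mathcal A .
\]

For $P=(A,B,C)\in\mathcal P$, choose $L$ such that $A_L:=A-LC$ is Schur, and set
\[
\tilde M:=I-\zeta C(I-\zeta A_L)^{-1}L,\qquad\tilde N:=\zeta C(I-\zeta A_L)^{-1}B .
\]
Then $P=\tilde M^{-1}\tilde N$, and there are stable rational $U,V$ with $\tilde MU+\tilde NV=I$ \cite{Vidyasagar}. Fix one plant $P_0\in\mathcal P$, mark its factors by the index $0$, and define
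\[
\begin{bmatrix}X\\Y\end{bmatrix}:=\Sigma_{P_0,\bar K}\begin{bmatrix}U_0\\-V_0\end{bmatrix}=\begin{bmatrix}I\\ \bar K\end{bmatrix}(I+P_0\bar K)^{-1}\tilde M_0^{-1}.
\]
Then $X,Y\in\mathcal A$, $X(0)=I$, $\bar K=YX^{-1}$ and $\tilde M_0X+\tilde N_0Y=I$. For any $P\in\mathcal P$,
\begin{equation}
\label{eq:coprime}
\Sigma_{P,\bar K}=\begin{bmatrix}X\\Y\end{bmatrix}(\tilde MX+\tilde NY)^{-1}\begin{bmatrix}\tilde M&-\tilde N\end{bmatrix},
\end{equation}
and consequently
\[
(\tilde MX+\tilde NY)^{-1}=\begin{bmatrix}\tilde M_0&\tilde N_0\end{bmatrix}\Sigma_{P,\bar K}\begin{bmatrix}U\\-V\end{bmatrix}\in\mathcal A .
\]

Let $X_n,Y_n$ be the truncations of $X,Y$ at degree $n$, which converge to $X,Y$ in $\mathcal A$. The controller $K^{(n)}:=Y_nX_n^{-1}$ is causal and rational, and its closed loop is given by \eqref{eq:coprime} with $X_n,Y_n$ in place of $X,Y$. The same gain $L$ works for all triples near $(A,B,C)$, and $\tilde M,\tilde N$ depend continuously on the triple in the norm of $\mathcal A$. In a Banach algebra the invertible elements form an open set, on which inversion is continuous.

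Hence each $P\in\mathcal P$ has a neighborhood and an index $n_P$ with the following property: for $P'$ in that neighborhood and $n\ge n_P$, both $\Sigma_{P',K^{(n)}}$ and $\Sigma_{P',\bar K}$ lie in $\mathcal A$ within $\eps/2$ of $\Sigma_{P,\bar K}$. Finitely many such neighborhoods cover $\mathcal P$. For large $n$, we conclude that $\Sigma_{P,K^{(n)}}$ lies in $\mathcal A$ within $\eps$ of $\Sigma_{P,\bar K}$, for all $P\in\mathcal P$.

Let $K'$ be a minimal realization of $K^{(n)}$. The closed-loop transfer matrices are stable, and the plants are stabilizable and detectable, so the closed-loop matrices are Schur. Finally, Theorem~\ref{thm:main}(iii) gives $g_q(P,K')\le g_q(P,\bar K)+\eps\le g_q(P,K)+\eps$.
\end{proofof}

\end{document}
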